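# Mehrotra-Type Predictor-Corrector Algorithms for Arbitrary Convex Cones in a Wide Neighborhood of the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The best iteration bound for wide-neighborhood interior-point methods has been obtained for symmetric cones, using eigenvalues and the Nesterov-Todd scaling. We show that neither is needed. We consider linear optimization and monotone linear complementarity problems over any proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. We define a wide neighborhood $\mathcal N(\tau,\beta)$ through the cone order; on symmetric cones it is exactly the Ai-Zhang neighborhood. For $\tau\le1/4$ and $\beta\le1/400$, a Mehrotra-type algorithm started at a certified point of this neighborhood stays in it and reduces the gap by a factor $\varepsilon$ in $O(\sqrt{\nu/(\beta\tau)}\log\varepsilon^{-1})$ iterations. Each iteration solves three linear systems with one coefficient matrix, and derivatives of the primal barrier suffice. A second algorithm imposes no neighborhood. From any strictly feasible point of centrality $\omega_0$, it needs $O(\sqrt{\nu}\log(\omega_0\varepsilon)^{-1})$ iterations for fixed $\beta$.

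## Keywords

Interior-Point Algorithm, Wide Neighborhood, Mehrotra-Type Algorithm, Nonsymmetric Cone, Self-Concordant Barrier

## 1. Introduction

Many convex problems are modeled with cones that are not symmetric, such as exponential, power, sum-of-squares and quantum relative entropy cones. By the theory of Nesterov and Nemirovskii [1], a barrier with parameter $\nu$ yields a path-following method with $O(\sqrt\nu\log\varepsilon^{-1})$ iterations. That method stays in a small neighborhood of the central path. Practical solvers prefer much wider neighborhoods, together with the corrector of Mehrotra [2].

For symmetric cones, a wide neighborhood costs nothing in the worst case. The classical wide-neighborhood bound for linear optimization is $O(n\log\varepsilon^{-1})$ [3]. Ai and Zhang [4] lowered it to $O(\sqrt n\log\varepsilon^{-1})$ by giving separate step lengths to the positive and negative parts of the Newton right-hand side. Their construction was carried to semidefinite optimization in [5] and to symmetric cones in [6], and a Mehrotra-type corrector was added for complementarity problems in [7]. Sayadi Shahraki and Mahdavi-Amiri [8] obtained two Mehrotra-type algorithms for symmetric cones of rank $r$, with $O(\sqrt r\log\varepsilon^{-1})$ iterations under the Nesterov-Todd (NT) scaling [9]. All these works define the neighborhood and the directions through eigenvalues.

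A general cone has no spectral decomposition and no NT scaling. The known $O(\sqrt\nu\log\varepsilon^{-1})$ path-following methods either remain in a small neighborhood [10]-[13] or return to one after each long step [14] [15]. Primal-dual potential reduction [1] imposes no neighborhood, but its $O(\sqrt\nu)$ version lets the proximity measure grow by only $\sqrt\nu$ times the decrease in the logarithm of the gap. The affine-scaling method of [16] is restricted to hyperbolicity cones. The solvers of Dahl and Andersen [17] and of Coey *et al.* [18] use wider neighborhoods, without an iteration bound. To our knowledge, no $O(\sqrt\nu\log\varepsilon^{-1})$ wide-neighborhood algorithm has been known for general cones, or even for products of exponential cones.

Here, we give such an algorithm for every proper cone. We call a pair wide-centered if it dominates, in the cone order, a pair that is nearly central but need not be feasible. Only the smaller pair must be steered accurately; the surplus merely has to stay in the cone. This replaces the splitting into positive and negative parts and leads to three results.

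1. The new neighborhood equals that of [4] [8] on symmetric cones. On products of cones with bounded barrier parameters, it contains that of [17] after a constant change of width (Proposition 3).
2. A Mehrotra-type algorithm in this neighborhood has the short-step iteration bound, for a class of scalings that includes the primal barrier Hessian. On product cones, it also has a long-step guarantee that depends only on the largest block of the directions (Theorem 11).
3. The neighborhood can be replaced by a one-sided potential. The initial centrality then enters the bound only through its logarithm (Theorem 13).

The separate step lengths are the idea of [4], and third-derivative correctors appear in [17] [18]. The balance of two terms in Lemma 9 is akin to the primal-or-dual alternative in potential reduction [19]. The potential in Section 4.2 is modeled on that of Tunçel [20] for linear optimization.

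## 2. Preliminaries

Let $E$ be a Euclidean space of dimension $n$. Let $\mathcal K\subset E$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$; necessarily $\nu\ge1$. Its conjugate $F_*$ is a barrier of the same kind for $\mathcal K^*$. We write
$$g(x)=-F'(x),\qquad \|h\|_x=\langle h,F''(x)h\rangle^{1/2},\qquad \|q\|_x^*=\langle q,F''(x)^{-1}q\rangle^{1/2}.$$

**Lemma 1 ([1] [21]).** Let $x\in\operatorname{int}\mathcal K$.

1) We have $F''(x)x=g(x)$, $\|x\|_x=\|g(x)\|_x^*=\sqrt\nu$, and $g(\lambda x)=g(x)/\lambda$ for $\lambda>0$. Also $g(-F_*'(s))=s$ for $s\in\operatorname{int}\mathcal K^*$.

2) If $\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal K$. If $\|q\|_x^*<1$, then $g(x)+q\in\operatorname{int}\mathcal K^*$.

3) We have $\|h\|_x\le\langle g(x),h\rangle$ for $h\in\mathcal K$, and $\|q\|_x^*\le\langle q,x\rangle$ for $q\in\mathcal K^*$.

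4) If $\|h\|_x<1$, then
$$\|q\|_{x+h}^*\le\frac{\|q\|_x^*}{1-\|h\|_x},\qquad \|g(x+h)-g(x)+F''(x)h\|_x^*\le\frac{\|h\|_x^2}{1-\|h\|_x}.$$

5) For every $h$, $\|F'''(x)[h,h]\|_x^*\le2\|h\|_x^2$.

We write $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ and $F=\sum_iF_i$, where $F_i$ is a barrier of the above kind with parameter $\nu_i$. Thus $N\le\nu=\sum_i\nu_i$. The case $N=1$ is allowed, so this is no restriction.

## 3. The Conic Problem and Neighborhood of Central Path

Consider the pair
$$(P)\ \ \min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal K\},\qquad (D)\ \ \max\{\langle b,y\rangle:\mathcal A^*y+s=c,\ s\in\mathcal K^*\}.$$
Let $\mathcal M$ be the set of pairs $(x,s)$ that satisfy the linear equations for some $y$. We use only that $\mathcal M$ is an $n$-dimensional affine subspace of $E\times E$ whose direction space $\mathcal M_0$ is monotone:
$$\langle\Delta x,\Delta s\rangle\ge0\qquad\text{for all }(\Delta x,\Delta s)\in\mathcal M_0.\tag{1}$$
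The analysis therefore also covers convex quadratic objectives and monotone linear complementarity problems. When no starting point is known, it applies to the self-dual embedding [22].

Put $\mu=\langle x,s\rangle/\nu$. The central path consists of the pairs in $\mathcal M$ with $x\in\operatorname{int}\mathcal K$ and $s=\mu g(x)$.

**Definition 2.** Let $0\le\beta<1$ and $t>0$. A *minorant of level $t$* for $(x,s)$ is a pair $(\hat x,\hat s)$ such that
$$\hat x\in\operatorname{int}\mathcal K,\qquad x-\hat x\in\mathcal K,\qquad s-\hat s\in\mathcal K^*,\qquad \|t\,g(\hat x)-\hat s\|_{\hat x}^*\le\beta t.$$
The *wide neighborhood* is
$$\mathcal N(\tau,\beta)=\{(x,s)\in\mathcal M:\ (x,s)\text{ has a minorant of level }\tau\mu\}.$$

A minorant need not lie in $\mathcal M$. By Lemma 1, $\hat s\in\operatorname{int}\mathcal K^*$, so a pair of $\mathcal M$ with a minorant is strictly feasible. Multiplying $\hat s$ by $t'/t$ lowers the level to any $t'\in(0,t]$.

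**Proposition 3.** Let $0<\tau,\gamma<1$, and let $(x,s)\in\mathcal M$ be strictly feasible.

1) $\mathcal N(\tau,0)\subseteq\mathcal N(\tau,\beta)\subseteq\mathcal N((1-\beta)\tau,0)$.

2) If $s-\tau\mu g(x)\in\mathcal K^*$ or $x+\tau\mu F_*'(s)\in\mathcal K$, then $(x,s)\in\mathcal N(\tau,0)$.

3) If $\nu_i/\langle F_i'(x_i),F_{i*}'(s_i)\rangle\ge\gamma\mu$ for all $i$, which is the condition used in [17], then $(x,s)\in\mathcal N(\gamma/\max_i\nu_i,0)$.

4) The segment joining central points with parameters $\mu_0$ and $\gamma\mu_0$ lies in $\mathcal N(\gamma/4,0)$.

5) Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra, with the trace inner product and $F=-\log\det$. In the notation of [8], $(x,s)\in\mathcal N(\tau,\beta)$ if and only if
$$\|(\tau\mu e-Q(x^{1/2})s)^+\|\le\beta\tau\mu.$$

*Proof.* 1) By Lemma 1, a minorant of level $t$ satisfies $\hat s-(1-\beta)t\,g(\hat x)\in\mathcal K^*$. So $\hat s$ may be replaced by $(1-\beta)t\,g(\hat x)$.

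2) Take the minorant $(x,\tau\mu g(x))$ or $(-\tau\mu F_*'(s),s)$, respectively.

3) Apply part 3 of Lemma 1 to $F_{i*}$ at $s_i$. The local norm of $-F_i'(x_i)$ is then at most $\nu_i/(\gamma\mu)$. Hence $s_i+(\gamma\mu/\nu_i)F_i'(x_i)\in\mathcal K_i^*$, and part 2 of the proposition applies.

4) A point of the segment dominates one half of the nearer endpoint. This half is a minorant with $\beta=0$ and level at least $\gamma\mu_0/4$. By (1), the gap is convex along the segment, so $\mu\le\mu_0$.

5) Put $t=\tau\mu$. Here $g(x)=x^{-1}$ and $\|q\|_x^*=\|Q(x^{1/2})q\|$. If the inequality holds, take $\hat x=x$ and
$$\hat s=Q(x^{-1/2})\big(te-(te-Q(x^{1/2})s)^+\big).$$
Conversely, the ordered eigenvalues of $Q(x^{1/2})s$ are nondecreasing in $s$, by the min-max theorem [23]. They equal those of $Q(s^{1/2})x$ [24], so they are also nondecreasing in $x$. Hence every minorant gives
$$\|(te-Q(x^{1/2})s)^+\|\le\|te-Q(\hat x^{1/2})\hat s\|\le\beta t.\qquad\square$$

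Thus $\tau$ determines the width, and a small $\beta$ loses little. By part 4, the neighborhood contains a polygon that reduces the gap by a constant factor on each segment, however curved the central path is.

Given a minorant of level $t$, we define the *surpluses* $u,z$ and the *deficit* $w$ by
$$u=x-\hat x\in\mathcal K,\qquad z=s-\hat s\in\mathcal K^*,\qquad w=t\,g(\hat x)-\hat s.$$
The gap then splits as
$$\nu\mu=\langle\hat x,\hat s\rangle+S,\qquad S:=\langle x,z\rangle+\langle u,\hat s\rangle.\tag{2}$$

We next describe the freedom in the choice of scaling.

**Definition 4.** Let $\mathcal C$ be a proper cone, $x\in\operatorname{int}\mathcal C$ and $z\in\mathcal C^*$. A self-adjoint positive semidefinite operator $Z$ is *admissible for $(\mathcal C,x,z)$* if
$$\langle p,Zp\rangle\le\langle p,z\rangle\qquad\text{whenever }p\in\mathcal C\text{ and }x-p\in\mathcal C.$$

The zero operator is always admissible. Other examples are given in Section 5.

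**Lemma 5.** If $Z$ is admissible for $(\mathcal C,x,z)$, then for every $h$ there is $f\in\mathcal C^*$ with
$$z-Zh+f\in\mathcal C^*,\qquad \langle f,x\rangle\le\tfrac14\langle h,Zh\rangle.$$

*Proof.* Consider the dual pair
$$\max\{\langle p,Zh-z\rangle:p\in\mathcal C,\ x-p\in\mathcal C\},\qquad \min\{\langle f,x\rangle:f\in\mathcal C^*,\ z-Zh+f\in\mathcal C^*\}.$$
On the feasible set of the first problem,
$$\langle p,Zh-z\rangle\le\langle p,Zh\rangle-\langle p,Zp\rangle\le\tfrac14\langle h,Zh\rangle.$$
The point $p=x/2$ is strictly feasible, so the minimum is attained and equals the maximum. $\square$

## 4. Mehrotra Predictor-Corrector Algorithms

From now on,
$$0<\beta\le1/400,\qquad\theta:=\sqrt\beta/3\le1/60.$$

Let $(x,s)\in\mathcal M$ have a minorant of level $t$. Choose operators $Z$ admissible for $(\mathcal K,x,z)$ and $U$ admissible for $(\mathcal K^*,\hat s,u)$. We take them block diagonal, with admissible blocks. For $a\in\mathbb R$ and $\rho\in E$, let $\Delta(a,\rho)=(\Delta x,\Delta s,\Delta\hat x,\Delta\hat s)$ solve
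$$\begin{aligned}
&(\Delta x,\Delta s)\in\mathcal M_0,\\
&\Delta x=\Delta\hat x-au-U\Delta\hat s,\\
&\Delta s=\Delta\hat s-az-Z\Delta x,\\
&\Delta\hat s+tF''(\hat x)\Delta\hat x=\rho.
\end{aligned}\tag{3}$$
Put $B=tF''(\hat x)$, $G=(B^{-1}+U)^{-1}$ and $H=Z+G$. Eliminating $\Delta\hat x$ and $\Delta\hat s$ gives the usual Newton system
$$(\Delta x,\Delta s)\in\mathcal M_0,\qquad \Delta s+H\Delta x=-az+G(B^{-1}\rho-au).\tag{4}$$
Since $H$ is positive definite and $\dim\mathcal M_0=n$, condition (1) shows that the solution exists and is unique. It is linear in $(a,\rho)$.

The two predictor directions remove the surplus and the deficit:
$$\Delta^-=\Delta(1,0),\qquad\Delta^+=\Delta(0,w).\tag{5}$$
The corrector direction is
$$\Delta^c=\Delta(0,\rho^c),\qquad \rho^c=-\frac t2F'''(\hat x)[\Delta\hat x^-,\Delta\hat x^-].\tag{6}$$
For the nonnegative orthant, $\rho^c_j=-\Delta\hat x^-_j\Delta\hat s^-_j/\hat x_j$, which is Mehrotra's term for the minorant.

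We measure directions by the seminorm
$$|\Delta|^2=\|\Delta\hat x\|_{\hat x}^2+\frac1t\big(\langle\Delta x,Z\Delta x\rangle+\langle\Delta\hat s,U\Delta\hat s\rangle\big).$$
Let $|\Delta|_i$ be the same expression in block $i$, so that $|\Delta|^2=\sum_i|\Delta|_i^2$. Finally, set
$$\Omega=\max\Big\{1,\ \max_i|\Delta^-|_i^2,\ \max_i|\Delta^c|_i\Big\}.\tag{7}$$

### 4.1. First Algorithm and Its Convergence Analysis

For $\alpha=(\alpha_1,\alpha_2)$, let $(x(\alpha),s(\alpha))$ be obtained by adding to $(x,s)$ the first two components of
$$\alpha_1\Delta^-+\alpha_1^2\Delta^c+\alpha_2\Delta^+.\tag{8}$$
Let $\mu(\alpha)$ be its normalized gap.

**Algorithm 1.** The wide-neighborhood method.

Inputs: $\varepsilon\in(0,1)$; $0<\tau\le1/4$; a point $(x^0,s^0)\in\mathcal N(\tau,\beta)$ with a minorant of level $\tau\mu^0$.

**Step 0:** Set $k:=0$.

**Step 1:** If $\mu^k\le\varepsilon\mu^0$, stop.

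**Step 2:** With $t=\tau\mu^k$, choose $Z$ and $U$, and factorize (4).

**Step 3:** Compute the predictors (5) and the corrector (6).

**Step 4:** Compute $\Omega_k$ by (7), and put
$$\gamma_k=\max\Big\{\frac19\sqrt{\frac{\beta\tau}\nu},\ \frac1{200\,\Omega_k}\Big\}.$$

**Step 5:** Find $\alpha\in[0,1]^2$ with $\mu(\alpha)\le(1-\gamma_k)\mu^k$, and a minorant of level $\tau\mu(\alpha)$ for $(x(\alpha),s(\alpha))$.

**Step 6:** Accept this point and minorant, set $k:=k+1$, and go to Step 1.

We must show that Step 5 can always be carried out, and we do so by giving formulas for $\alpha$ and the minorant. An implementation may then search for a smaller $\mu(\alpha)$, using for instance the tests in part 2 of Proposition 3.

The lemmas below also serve for the second algorithm. They concern steps of the form
$$\Delta=\Delta(a,\rho),\qquad \rho=w+a^2\rho^c+\sigma t\,g(\hat x),\qquad 0<a\le\tfrac14,\quad\sigma\ge0.\tag{9}$$
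For $\sigma=0$, this is (8) with $\alpha=(a,1)$. We denote the new point by $(x',s')$ and its normalized gap by $\mu'$.

In Lemmas 6-8, and in the proofs of Lemmas 9 and 10, we normalize $t=1$. This amounts to dividing $Z$ and all dual vectors by $t$ and multiplying $U$ by $t$. It preserves (1), (3), admissibility and $|\cdot|$. Norms without a subscript, as well as $g$ and $F''$, are taken at $\hat x$.

We always assume $t\le\mu/4$. Since $\langle\hat x,\hat s\rangle\le\nu+\beta\sqrt\nu$, (2) and Lemma 1 give
$$S\ge0.74\,\nu\mu,\qquad \|\rho^c\|^*\le|\Delta^-|^2,\qquad\|\rho^c_i\|^*\le|\Delta^-|_i^2.\tag{10}$$

**Lemma 6.** Every solution of (3) satisfies
$$\langle\Delta x,\Delta s\rangle+|\Delta|^2+aW=\langle\rho,\Delta\hat x\rangle,\qquad W:=\langle z,\Delta x\rangle+\langle u,\Delta\hat s\rangle.$$
In particular, $|\Delta(0,\rho)|\le\|\rho\|^*$.

*Proof.* The three equations of (3) give
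$$\begin{aligned}
\langle\Delta x,\Delta s\rangle&=\langle\Delta x,\Delta\hat s\rangle-a\langle z,\Delta x\rangle-\langle\Delta x,Z\Delta x\rangle,\\
\langle\Delta x,\Delta\hat s\rangle&=\langle\Delta\hat x,\Delta\hat s\rangle-a\langle u,\Delta\hat s\rangle-\langle\Delta\hat s,U\Delta\hat s\rangle,\\
\langle\Delta\hat x,\Delta\hat s\rangle&=\langle\rho,\Delta\hat x\rangle-\|\Delta\hat x\|^2.
\end{aligned}$$
Adding them proves the identity. For $a=0$, (1) yields $|\Delta|^2\le\|\rho\|^*|\Delta|$. $\square$

The next lemma shows that a long direction lowers the gap quickly, which compensates for the short step it forces.

**Lemma 7.** For a step (9), let $\xi=|\Delta|$ and $\delta\ge\beta+a^2\|\rho^c\|^*+\sigma\sqrt\nu$. Then
$$\nu(\mu-\mu')\ge\frac{aS}2+\frac{\xi^2-2\delta\xi}{2a}-\delta\sqrt\nu.$$

*Proof.* By (3),
$$\begin{aligned}
\langle x,\Delta s\rangle&=\langle\hat x,\Delta\hat s\rangle+\langle u,\Delta\hat s\rangle-a\langle x,z\rangle-\langle Zx,\Delta x\rangle,\\
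\langle s,\Delta x\rangle&=\langle\hat s,\Delta\hat x\rangle+\langle z,\Delta x\rangle-a\langle\hat s,u\rangle-\langle U\hat s,\Delta\hat s\rangle.
\end{aligned}$$
Since $F''\hat x=g$, we also have
$$\langle\hat x,\Delta\hat s\rangle+\langle\hat s,\Delta\hat x\rangle=\langle\hat x,\rho\rangle-\langle w,\Delta\hat x\rangle.$$
Therefore
$$\nu(\mu'-\mu)=-aS+\langle\hat x,\rho\rangle-\langle w,\Delta\hat x\rangle+W+\langle\Delta x,\Delta s\rangle-\langle Zx,\Delta x\rangle-\langle U\hat s,\Delta\hat s\rangle.$$
Lemma 6, (1) and $a\le1$ give
$$W+\langle\Delta x,\Delta s\rangle\le\frac{\langle\rho,\Delta\hat x\rangle-\xi^2}a.$$
Admissibility gives $\langle x,Zx\rangle+\langle\hat s,U\hat s\rangle\le S$. By the Cauchy-Schwarz inequality,
$$-\langle Zx,\Delta x\rangle-\langle U\hat s,\Delta\hat s\rangle\le\xi\sqrt S\le\frac{aS}2+\frac{\xi^2}{2a}.$$
Hence
$$\nu(\mu'-\mu)\le-\frac{aS}2-\frac{\xi^2}{2a}+\frac{\langle\rho-aw,\Delta\hat x\rangle}a+\langle\hat x,\rho\rangle.$$
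Both $\|\rho-aw\|^*$ and $\|\rho\|^*$ are at most $\delta$, and $\|\hat x\|=\sqrt\nu$. The result follows. $\square$

**Lemma 8.** For a step (9) with $\xi=|\Delta|\le1/4$, there are $\hat x'\in\operatorname{int}\mathcal K$ and $\hat s'$ such that $x'-\hat x'\in\mathcal K$, $s'-\hat s'\in\mathcal K^*$ and
$$\|\hat s'-(1+\sigma)g(\hat x')\|_{\hat x'}^*\le2(1+\sigma)\big(a^2\|\rho^c\|^*+\sigma\xi+\xi^2\big).$$
The same statement holds in each block $i$ with $|\Delta|_i\le1/4$, with $|\Delta|_i$ and $\rho^c_i$ in place of $\xi$ and $\rho^c$.

*Proof.* Put $\eta=\|\Delta\hat x\|$, $\eta_Z=\langle\Delta x,Z\Delta x\rangle$ and $\eta_U=\langle\Delta\hat s,U\Delta\hat s\rangle$. Thus $\xi^2=\eta^2+\eta_Z+\eta_U$.

Apply Lemma 5 to $Z$ with $h=\Delta x/(1-a)$, and to $U$ with $h=\Delta\hat s/(1-a)$. Multiplying by $1-a\ge3/4$, we obtain $f\in\mathcal K^*$ and $\bar f\in\mathcal K$ with
$$\begin{aligned}
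(1-a)z-Z\Delta x+f&\in\mathcal K^*,&\qquad\langle f,x\rangle&\le\eta_Z/3,\\
(1-a)u-U\Delta\hat s+\bar f&\in\mathcal K,&\qquad\langle\bar f,\hat s\rangle&\le\eta_U/3.
\end{aligned}\tag{11}$$
Define
$$\hat x'=\hat x+\Delta\hat x-\bar f,\qquad\hat s'=\hat s+\Delta\hat s-f.\tag{12}$$
By (3), the two cone elements in (11) are $s'-\hat s'$ and $x'-\hat x'$.

Part 3 of Lemma 1 gives
$$\|f\|^*\le\langle f,\hat x\rangle\le\langle f,x\rangle\le\eta_Z/3,\qquad\|\bar f\|\le\langle g,\bar f\rangle\le\langle\hat s,\bar f\rangle+\beta\|\bar f\|.$$
In particular, $\|\bar f\|\le\eta_U/2$. For $d=\hat x'-\hat x$, it follows that
$$\|d\|^2\le\eta^2+\eta_U(\eta+\eta_U/4)\le\eta^2+\eta_U/2\le1/16.$$
Thus $\hat x'\in\operatorname{int}\mathcal K$, and $g(\hat x')=g-F''d+R$ with $\|R\|^*\le\frac43\|d\|^2$.

The last equation of (3) and (9) give
$$\hat s+\Delta\hat s=(1+\sigma)g+a^2\rho^c-F''\Delta\hat x.$$
Consequently,
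$$\hat s'-(1+\sigma)g(\hat x')=a^2\rho^c+\sigma F''\Delta\hat x-f-(1+\sigma)(F''\bar f+R).$$
The dual norm of this vector at $\hat x$ is at most
$$(1+\sigma)\Big(a^2\|\rho^c\|^*+\sigma\xi+\tfrac13\eta_Z+\tfrac76\eta_U+\tfrac43\eta^2\Big)\le(1+\sigma)\Big(a^2\|\rho^c\|^*+\sigma\xi+\tfrac43\xi^2\Big).$$
Passing to the norm at $\hat x'$ costs a factor of at most $4/3$, which proves the bound.

The argument does not use the first line of (3), so it applies to each block separately. $\square$

**Lemma 9.** Let $\omega=t/\mu\le1/4$, $0\le\sigma\le\theta/(30\sqrt\nu)$ and $a=\min\{1/4,\ \theta/|\Delta^-|\}$, with $a=1/4$ if $|\Delta^-|=0$. Then the step (9) gives a point with a minorant of level $(1+\sigma)t$, and
$$\mu'\le\Big(1-\frac19\sqrt{\frac{\beta\omega}\nu}\Big)\mu.$$

*Proof.* With $t=1$, we have $\mu=1/\omega\ge4$. By (10), $a^2\|\rho^c\|^*\le\theta^2$. Since $\beta=9\theta^2$ and $\theta\le1/60$,
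$$\beta+a^2\|\rho^c\|^*+\sigma\sqrt\nu\le10\theta^2+\theta/30\le\theta/5=:\delta.$$
As $\Delta=a\Delta^-+\Delta(0,\rho)$, Lemma 6 shows that $\xi=|\Delta|$ differs from $a|\Delta^-|$ by at most $\delta$. In particular, $\xi\le6\theta/5$.

The right-hand side in Lemma 8 is now at most
$$2(1+\sigma)\theta^2\Big(1+\frac1{25}+\frac{36}{25}\Big)<(1+\sigma)\beta.$$
So (12) is a minorant of level $1+\sigma$.

For the gap, suppose first that $a|\Delta^-|=\theta$. Then $\xi\ge4\theta/5$, so $\xi^2-2\delta\xi\ge0.32\,\theta^2$. Lemma 7, the arithmetic-geometric mean inequality and (10) give
$$\nu(\mu-\mu')\ge\frac{aS}2+\frac{0.16\,\theta^2}a-\frac{\theta\sqrt\nu}5\ge\theta\sqrt{0.32\,S}-\frac\theta{10}\sqrt{\nu\mu}\ge\frac\theta3\sqrt{\nu\mu}.$$
Otherwise $a=1/4$. Using $\xi^2-2\delta\xi\ge-\delta^2$ and $\delta\le1/300$, we get
$$\nu(\mu-\mu')\ge\frac S8-2\delta^2-\delta\sqrt\nu\ge0.09\,\nu\mu\ge\frac\theta3\sqrt{\nu\mu}.$$
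Division by $\nu\mu$ completes the proof. $\square$

The following lemma exploits the width of the neighborhood. Errors that are small in every block can be absorbed by the surplus, even when their total norm is large.

**Lemma 10.** Let $t=\tau\mu$, $\sigma=0$ and $a=1/(40\Omega)$. If $a\ge\frac12\sqrt{\beta\tau/\nu}$, then the step (9) gives a point with a minorant of level $(1-a/6)t$, and
$$\mu'\le(1-0.3\,a)\mu.$$

*Proof.* Put $b_i=|\Delta^+|_i$. By Lemma 6, $\sum_ib_i^2\le\beta^2$. By (7),
$$|\Delta|_i\le b_i+a\sqrt\Omega+a^2\Omega\le b_i+\tfrac{41}{40}a\sqrt\Omega<\tfrac14.$$
Apply Lemma 8 in each block, and let $v=\hat s'-g(\hat x')$. With norms at $\hat x'$,
$$\|v_i\|^*\le2\big(a^2\Omega+|\Delta|_i^2\big)\le4b_i^2+6.3\,a^2\Omega\le4b_i^2+a/6.$$
Split each $v_i$ into two parallel vectors, $v_i=v_i'+v_i''$, with $\|v_i'\|^*\le4b_i^2$ and $\|v_i''\|^*\le a/6$. Part 2 of Lemma 1, applied in each block, gives $v''+\frac a6g(\hat x')\in\mathcal K^*$.

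Subtracting this vector from $\hat s'$ leaves $(1-\frac a6)g(\hat x')+v'$, which is still dominated by $s'$. Moreover,
$$\|v'\|^*\le4\beta^2\le\beta(1-a/6).$$
We have therefore found a minorant of level $1-a/6$.

For the gap, (10) and $N\le\nu$ give $a^2\|\rho^c\|^*\le a\sqrt\nu/40$. So we may take $\delta=\beta+a\sqrt\nu/40$ in Lemma 7. The assumption on $a$ reads $\beta\le4a^2\nu\mu$. Since $\mu\ge4$ and $\beta\le1/400$, it implies
$$\beta^2/a\le a\nu\mu/100,\qquad\beta\sqrt\nu\le a\nu\mu/20.$$
Thus
$$\frac{\delta^2}{2a}+\delta\sqrt\nu\le\frac{\beta^2}a+\frac{a\nu}{1600}+\beta\sqrt\nu+\frac{a\nu}{40}\le0.07\,a\nu\mu.$$
Lemma 7 and (10) now give $\nu(\mu-\mu')\ge(0.37-0.07)a\nu\mu$. $\square$

We are ready for the main result.

**Theorem 11.** Let $\mathcal K$ be any proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. Let $\mathcal M$ be $n$-dimensional and satisfy (1), and let $0<\tau\le1/4$ and $0<\beta\le1/400$. For every admissible choice of $Z$ and $U$, Algorithm 1 is well defined, keeps its iterates in $\mathcal N(\tau,\beta)$, and stops after at most
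$$\Big\lceil9\sqrt{\frac\nu{\beta\tau}}\,\log\varepsilon^{-1}\Big\rceil$$
iterations. If $\Omega_k\le\bar\Omega$ throughout, it also stops after at most $\lceil200\,\bar\Omega\log\varepsilon^{-1}\rceil$ iterations.

*Proof.* Let $a=1/(40\Omega_k)$. If $a\ge\frac12\sqrt{\beta\tau/\nu}$, take the step of Lemma 10. Then $0.3\,a\ge\gamma_k$, and the new level satisfies $(1-a/6)\tau\mu\ge\tau\mu'$.

Otherwise $\gamma_k=\frac19\sqrt{\beta\tau/\nu}$. Take the step of Lemma 9 with $\sigma=0$ and $\omega=\tau$. The new level is $\tau\mu\ge\tau\mu'$.

In both cases, lowering the level to $\tau\mu'$ completes Step 5. The two bounds follow from $\mu^{k+1}\le(1-\gamma_k)\mu^k$. $\square$

### 4.2. Second Algorithm and Its Convergence Analysis

The bound in Theorem 11 deteriorates as $\tau\to0$. To avoid this, we add a direction that raises the level,
$$\Delta^0=\Delta(0,t\,g(\hat x)),\tag{13}$$
and treat the level as a variable. For a point with a minorant of level $t\le\mu/4$, define its *centrality* $\omega=t/\mu$ and its *potential*
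$$\Phi=\log(\mu^2/t)=\log\mu+\log(1/\omega).$$
Every strictly feasible point has such a minorant, namely $(x,t\,g(x))$ with $t$ small enough that $s-t\,g(x)\in\mathcal K^*$. Put
$$\sigma_*=\frac\theta{30\sqrt\nu}=\frac1{90}\sqrt{\frac\beta\nu}.$$

**Algorithm 2.** The method without a neighborhood.

Inputs: $\varepsilon\in(0,1)$; a strictly feasible $(x^0,s^0)$ with a minorant of level $\omega_0\mu^0$, where $0<\omega_0\le1/4$.

**Step 0:** Set $k:=0$.

**Step 1:** If $\mu^k\le\varepsilon\mu^0$, stop.

**Step 2:** Choose $Z$ and $U$, and factorize (4).

**Step 3:** Compute the directions (5), (6) and (13).

**Step 4:** Find a step $\alpha_1\Delta^-+\alpha_1^2\Delta^c+\alpha_2\Delta^++\alpha_3\Delta^0$, and a minorant of level $t'\le\mu'/4$ for the new point, that decrease $\Phi$ by at least $\sigma_*/2$.

**Step 5:** Accept this point and minorant, set $k:=k+1$, and go to Step 1.

**Lemma 12.** Take the step of Lemma 9 with $\sigma=\sigma_*$, and the level $t'=\min\{(1+\sigma_*)t,\ \mu'/4\}$. Then $\Phi$ decreases by at least $\sigma_*/2$, and $\omega$ does not decrease.

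*Proof.* Lemma 9 gives $\mu'\le(1-10\sigma_*\sqrt\omega)\mu$. In particular, $t'/\mu'\ge\omega$.

If $t'=(1+\sigma_*)t$, then $\Phi$ decreases by at least $\log(1+\sigma_*)\ge\sigma_*/2$.

If $t'=\mu'/4$, the new potential is $\log(4\mu')$, and the change in $\Phi$ is at most
$$\log(4\omega)-10\sigma_*\sqrt\omega.$$
This expression increases with $\omega$ on $(0,1/4]$, so it is at most $-5\sigma_*$. $\square$

**Theorem 13.** Let $\mathcal K$, $\mathcal M$ and $\beta$ be as in Theorem 11. For every admissible choice of $Z$ and $U$, Algorithm 2 is well defined and stops after at most
$$\Big\lceil180\sqrt{\frac\nu\beta}\,\log\frac1{4\omega_0\varepsilon}\Big\rceil$$
iterations. The same holds if Step 4 is also required to keep $\omega\ge\tau$, for any $0<\tau\le\omega_0$.

*Proof.* By Lemma 12, Step 4 can be carried out, with or without the extra requirement. After $k$ iterations,
$$\log(4\mu^k)\le\Phi_k\le\log(\mu^0/\omega_0)-k\sigma_*/2,$$
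which gives the bound. $\square$

Two-phase short-step methods [1] also depend logarithmically on the initial centrality. The difference is that Algorithm 2 never has to approach the central path. It may halve the gap while losing a constant fraction of its centrality.

## 5. Particular Scalings

For a general admissible operator, the vector $f$ in Lemma 5 solves a conic subproblem. In the following cases it has a closed form, so the steps of Section 4 and their minorants are fully explicit.

**Hessian scalings.** Take $Z=U=0$ and $f=\bar f=0$. If $\hat x=x$ initially, then (12) preserves this equality, and $H=tF''(x)$. Up to a scalar, this is the scaling used in [11] [18]. The steps of Lemmas 9 and 10 then need only $F'$, $F''$ and $F'''$. They use no conjugate barrier, projection or eigenvalue computation. The minorant $(-tF_*'(s),s)$, when available, gives the dual scaling $H=F_*''(s)^{-1}/t$.

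As an illustration of Lemma 10, consider $N$ uncoupled copies of one problem with parameter $\nu_1$. Use the primal Hessian scaling, with identical iterates and minorants in all copies. Lemma 6, applied to one copy, gives
$$|\Delta^-|_i\le\|z_i\|^*/t\le\nu_1/\tau,\qquad|\Delta^c|_i\le|\Delta^-|_i^2.$$
Hence $\Omega\le(\nu_1/\tau)^2$, and Theorem 11 gives a bound independent of $N$.

**Secant scalings.** Write $z=\sum_jz_j$, where each $z_j\in\mathcal K^*$ is nonzero and supported in one block. Put
$$Zh=\sum_j\frac{\langle z_j,h\rangle}{\langle z_j,x\rangle}\,z_j,\qquad f=\sum_j\max\Big\{\frac{\langle z_j,h\rangle}{\langle z_j,x\rangle}-1,\ 0\Big\}z_j.$$
The operator $Z$ is admissible because $0\le\langle z_j,p\rangle\le\langle z_j,x\rangle$ for the vectors $p$ of Definition 4. The vector $f$ satisfies Lemma 5 because $\max\{y-1,0\}\le y^2/4$. The operator $U$ can be built in the same way.

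If $\hat x=x$ and $w=0$, then $Hx=s$. With one term per block, $H$ is the blockwise symmetric rank-one update of $tF''(x)$. For linear optimization, it is the usual $\operatorname{Diag}(s_j/x_j)$.

**Symmetric cones.** Scale so that $x=e$, and use the minorant from part 5 of Proposition 3. Then
$$u=0,\qquad z=(s-te)^+,\qquad w=(te-s)^+.$$
Thus $-z$ and $w$ are the negative and positive right-hand sides of [4] [8]. Every $Z$ with $0\preceq Z\preceq L(z)$ is admissible, since for $0\preceq p\preceq e$,
$$\langle p,Zp\rangle\le\langle z,p^2\rangle\le\langle z,p\rangle.$$
In Lemma 5 one may take $f=\frac14Q(\bar h)z$, where $L(z)\bar h=Zh$. Indeed, $z-Zh+f=Q(e-\bar h/2)z$ lies in $\mathcal K$, and $\langle f,e\rangle=\frac14\langle\bar h,L(z)\bar h\rangle\le\frac14\langle h,Zh\rangle$.

Let $\lambda_i$ be the eigenvalues of $s+w=te+z$. On the Peirce space with indices $i,j$, the operator $H=tI+Z$ may therefore act as any number between $\min\{\lambda_i,\lambda_j\}$ and $(\lambda_i+\lambda_j)/2$. The geometric mean gives the NT scaling of $(x,s+w)$. The arithmetic and harmonic means give the other two classical scalings of the commutative class [24].

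## 6. Concluding Remarks

We defined the Ai-Zhang neighborhood by domination in the cone order and showed that its $O(\sqrt\nu\log\varepsilon^{-1})$ iteration bound, with a Mehrotra-type corrector, holds for every proper cone with a logarithmically homogeneous self-concordant barrier. Both convergence proofs use only the decrease of the gap or of the potential. A solver may therefore accept any other point of $\mathcal M$ that passes the same test, and use our step as a safeguard without recentering.

Our range $\beta\le1/400$ is smaller than the range $\beta\le1/3$ in [8]. By part 1 of Proposition 3, this changes the width only by a constant factor. The analysis does not cover the scalings with two secant equations used in [17], and we have not tested the algorithms numerically.
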